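# A SHARP THRESHOLD FOR THE SIZE OF EFFICIENCY EQUIVALENT POLYHEDRA IN GAUSSIAN MULTIPLE OBJECTIVE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the number of inequalities of every polyhedron in $\mathbb R^n$ that has the same efficient set as a multiple objective linear program with $m$ Gaussian constraints. Suppose that $m/n\to\infty$, that $\ln m=n^{o(1)}$, and that the criteria are $p\sim\beta\ln(m/n)$ coordinates. Then almost all inequalities can be saved if $0<\beta<4$, and almost none if $\beta>4$. On both sides Kim's reduced system attains the optimal exponent. For the Pareto order of $\mathbb R^n$ and $Mn\le m\le e^{cn}$, with suitable constants $M,c>0$, no inequality can be saved. All these statements hold with probability tending to one.

*Mathematics Subject Classification.* 90C29, 60D05, 52B12.

*Key words and phrases.* Multiple objective linear programming, efficiency equivalence, random polytope, lower bound, threshold.

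## 1. Introduction

A multiple objective linear program can sometimes be simplified by passing to another polyhedron with the same efficient set. Such efficiency equivalent polyhedra were used in the outcome space by Gallagher and Saleh [9], Benson [3], and Burton and Ozlen [5]. Kim [11] considered them in the decision space. She proved that the constraints active somewhere on the efficient set define such a polyhedron and that, under nondegeneracy assumptions, no smaller subsystem does. She also stated that the resulting system is normally smaller than the original one.

This leaves two questions. How much does the reduction save on a typical problem? And can one save more by using new inequalities? We answer them asymptotically for $m$ Gaussian constraints in $n$ variables, an instance of Borgwardt's model [4]. For spherically symmetric constraints, Küfer [12] studied the average number of efficient vertices in fixed dimension. For one criterion and growing dimension, Bakhshi, Ostrowski and Tikhomirov [2] and Stojnic [15] determined the asymptotic optimal value. We have found no earlier estimate of the size of efficiency equivalent polyhedra for random problems.

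We first treat the Pareto order of $\mathbb R^n$, which satisfies the assumptions of [11] on the ordering cone. For $Mn\le m\le e^{cn}$, with high probability, the feasible set is the *only* efficiency equivalent polyhedron with at most $m$ inequalities. We then locate the point where reduction stops working. If $m/n\to\infty$ and $\ln m=n^{o(1)}$, it is at $4\ln(m/n)$ coordinate criteria. For $p\sim\beta\ln(m/n)$ such criteria we determine, up to a factor $(m/n)^{o(1)}$, how many inequalities must be kept when $0<\beta<4$ and how many can be saved when $\beta>4$. The answers are the same for Kim's system and for the best polyhedron in $\mathbb R^n$.

## 2. Efficiency equivalent polyhedra for generic data

We write $\mathbb B$ and $\mathbb S$ for the Euclidean unit ball and sphere. Let $C\ne0$ be a $p\times n$ matrix and let $K$ be the convex cone generated by its rows. We assume that the ordering cone $\{x:Cx\ge0\}$ has nonempty interior, that is, $K$ is pointed. Put $U:=\operatorname{ri}K\cap\mathbb S$. The problem under study is

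$$\text{(VP)}\qquad \max Cx,\quad x\in X:=\{x\in\mathbb R^n:\langle a^i,x\rangle\le b_i,\ i=1,\dots,m\}.$$

The efficient set $Q_E$ of a polyhedron $Q$ consists of those $x\in Q$ for which no $x'\in Q$ satisfies $Cx'\ge Cx$ and $Cx'\ne Cx$. Let $F_Q(u)$ be the face on which $\langle u,\cdot\rangle$ attains its maximum over $Q$. By the weighted sum characterization of efficiency (see [11, Proposition 2.3]),
$$Q_E=\bigcup_{u\in U}F_Q(u).$$
We write
$$F(u):=F_X(u),\qquad H_i:=\{x:\langle a^i,x\rangle=b_i\},\qquad I_E:=\{i:H_i\cap X_E\ne\emptyset\}.$$

**Definition 2.1.** A polyhedron $Q\subseteq\mathbb R^n$ is *efficiency equivalent* to $X$ if $Q_E=X_E$. We denote by $\mu(X)$ the least number of linear inequalities defining such a polyhedron.

We do not require $Q\supseteq X$. For a nonempty polytope $X$, Kim's result [11, Proposition 2.2] gives
$$\mu(X)\le|I_E|\le m.$$
The first inequality can be strict. If $X_E$ consists of two adjacent edges of a quadrilateral, then $|I_E|=4$, while the triangle $\operatorname{conv}X_E$ is efficiency equivalent to $X$.

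**Definition 2.2.** The data of (VP) are *generic* if all $b_i\ne0$ and the $mn$ coordinates of the vectors $a^i/b_i$ are algebraically independent over $\mathbb Q$.

For generic data the hyperplanes are in *general position*: any $n$ of them meet in exactly one point, and no $n+1$ meet. The next bound counts transcendence degrees, an idea used for extension complexity by Fiorini, Rothvoß and Tiwary [7] and by Padrol [14].

**Proposition 2.1.** *Let $X$ be a nonempty polytope with generic data, and let $G\subseteq\{1,\dots,m\}$. For each $i\in G$ let $S_i\subseteq U$ be a nonempty connected set such that $F(u)\subseteq H_i$ for all $u\in S_i$. Let $d(i)$ be the number of $j\ne i$ such that $F(u)\subseteq H_j$ for all $u\in S_i$. Then:*

(i) $\displaystyle \mu(X)\ge|G|-\frac1n\sum_{i\in G}d(i)$.

(ii) *If $|G|=m$ and all $d(i)=0$, then $X$ is the only efficiency equivalent polyhedron defined by at most $m$ inequalities.*

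We need the following observation.

**Lemma 2.2.** *Consider a polyhedron whose defining hyperplanes are in general position. Let $W$ be a nonempty set of its vertices inducing a connected subgraph, and let $I(W)$ be the set of inequalities active on all of $W$. Then $\dim\operatorname{aff}W=n-|I(W)|$.*

*Proof.* The inequality $\le$ follows from general position. For the converse, start with one vertex and repeatedly add a neighbour of a vertex already taken. Each step removes at most one index from $I(W)$. When it removes one, the new vertex lies outside a hyperplane containing all earlier vertices, so the dimension increases. □

*Proof of Proposition 2.1.* Let $W_i$ be the set of vertices of the faces $F(u)$, $u\in S_i$. The graph of each face is connected, and $F(u')\subseteq F(u)$ for $u'$ near $u$. Since $S_i$ is connected, $W_i$ is connected by efficient edges. By Lemma 2.2 it contains $n-d(i)$ affinely independent points. They are linearly independent because $0\notin H_i$.

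Let $Q$ be defined by $k$ nontrivial inequalities, with $Q_E=X_E$. We claim that every nonempty efficient face $F$ of $X$ is a face of $Q$. Take $x\in\operatorname{ri}F$, and let $F'$ be the face of $Q$ with $x\in\operatorname{ri}F'$. Then $F'\subseteq Q_E$. Since $\operatorname{conv}X_E\subseteq X\cap Q$, both $F$ and $F'$ are faces of $\operatorname{conv}X_E$. Their relative interiors meet, so $F=F'$.

(i) Scale each inequality of $Q$ so that one coefficient is $\pm1$. Let $\mathbb F$ be the field generated by the other $kn$ coefficients. The points of $W_i$ are vertices of $Q$, so their coordinates lie in $\mathbb F$. Thus $a^i/b_i$ satisfies $n-d(i)$ independent linear equations over $\mathbb F$. Adjoining its coordinates raises the transcendence degree by at most $d(i)$. Hence
$$n|G|\le\operatorname{trdeg}_{\mathbb Q}\mathbb F+\sum_{i\in G}d(i)\le kn+\sum_{i\in G}d(i).\tag{1}$$

(ii) If $k\le m$, then (1) shows that $k=m$ and that the $kn$ coefficients are algebraically independent. So the hyperplanes of $Q$ are in general position. The set $W_i$ is connected in the graph of $Q$ and has affine hull $H_i$. By Lemma 2.2, $H_i$ is a defining hyperplane of $Q$. This accounts for all $m$ inequalities of $Q$. For $j\ne i$, the set $W_j\subseteq X\cap Q$ has a point outside $H_i$, so $Q$ and $X$ lie on the same side of $H_i$. Therefore $Q=X$. □

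## 3. The threshold for Gaussian constraints

From now on $C$ is deterministic, $a^1,\dots,a^m$ are independent standard Gaussian vectors, and the $b_i$ have a common positive value. By scaling, this value affects neither $I_E$ nor $\mu(X)$. We put
$$L:=\ln(m/n),\qquad b_i=t:=\sqrt{2L}.$$
The data are almost surely generic. The abbreviation *w.h.p.* means with probability tending to one as $n\to\infty$.

Let $g$ be a standard Gaussian vector and $\Pi_K$ the metric projection onto $K$. Define
$$f(a):=\max_{u\in K\cap\mathbb B}\langle a,u\rangle=\|\Pi_Ka\|,\qquad \delta(K):=\mathbb E f(g)^2 .$$
The number $\delta(K)$ is the statistical dimension of $K$ [1]. For $Cx=(x_1,\dots,x_p)$ it equals $p/2$. The first theorem therefore covers the Pareto order of $\mathbb R^n$.

**Theorem 3.1.** *For every $\theta\in(0,1)$ there are $c,M,n_0>0$ with the following property. Suppose that $n\ge n_0$, $Mn\le m\le e^{cn}$ and $\delta(K)\ge\theta^2n$. Then, with probability at least $1-e^{-cn}$, we have $\mu(X)=m$, and $X$ is the only efficiency equivalent polyhedron defined by $m$ inequalities.*

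The other two theorems concern the regime
$$n\to\infty,\qquad m/n\to\infty,\qquad \ln m=n^{o(1)}.\tag{2}$$

**Theorem 3.2.** *Assume* (2) *and $\operatorname{rank}C=O(L)$.*

(i) *If $\limsup\delta(K)/L<2$, then $|I_E|/m\to0$ in probability.*

(ii) *If $\liminf\delta(K)/L>2$, then $\mu(X)/m\to1$ in probability.*

For $\beta>0$ put
$$J(\beta):=\max_{s>0}\Big(1-s^{-2}-\beta\ln\frac{1+s}2\Big).\tag{3}$$
The maximum is attained at the positive root of $\beta s^3=2(1+s)$. It follows that $J(4)=0$, that $J(\beta)>0$ for $\beta\ne4$, and that $J(\beta)<1$ for $\beta<4$.

**Theorem 3.3.** *Assume* (2)*. Let $Cx=(x_1,\dots,x_p)$, and suppose that $p/L\to\beta\in(0,\infty)$ and $(\ln m)/L\to\gamma\in[1,\infty]$. Let $N$ be either $\mu(X)$ or $|I_E|$. Then w.h.p.:*

(i) $N=m\,(m/n)^{-J(\beta)+o(1)}$ *if $\beta<4$;*

(ii) $m-N=m\,(m/n)^{-J(\beta)+o(1)}$ *if $\beta>4$ and $J(\beta)<\gamma$;*

(iii) $N=m$ *if $\beta>4$ and $J(\beta)>\gamma$.*

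The proofs are given in Section 5. The main step for the last two theorems is Proposition 4.3. It says that, simultaneously for all $u\in U$, the number $\langle a^i,u\rangle$ almost decides whether constraint $i$ is active on $F(u)$.

## 4. Optimal faces of a Gaussian polytope

We use three known facts.

**(G1)** (See [18].) If $\psi$ is $\kappa$-Lipschitz, then $\operatorname{Var}\psi(g)\le\kappa^2$ and $\mathbb P(\psi(g)\ge\mathbb E\psi(g)+r)\le e^{-r^2/2\kappa^2}$ for $r>0$. The expected operator norm of an $n\times n$ standard Gaussian matrix is at most $2\sqrt n$.

**(G2)** (Gordon [10], in the form of [17, Theorem II.1(i)].) Let $\Gamma$ be a standard Gaussian matrix and $g,\xi$ independent standard Gaussian vectors. If $S,S'$ are compact sets of unit vectors and $\psi$ is continuous, then
$$\mathbb P\Big(\min_{\lambda\in S}\max_{y\in S'}[\langle y,\Gamma\lambda\rangle+\psi(\lambda)]<0\Big)\le2\,\mathbb P\Big(\min_{\lambda\in S}\max_{y\in S'}[\langle g,y\rangle+\langle\xi,\lambda\rangle+\psi(\lambda)]\le0\Big).$$

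**(G3)** (Szarek [16]; see [13, Theorem 1.2].) There is an absolute constant $M_0\ge1$ such that, for $1\le k\le n$ and $\varepsilon>0$, the $k$-th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $\varepsilon k/\sqrt n$ with probability at most $(M_0\varepsilon)^{k^2}$.

We also use $\binom mn\le e^{n(L+1)}$, and the fact that the unit ball and sphere of $\mathbb R^r$ have $\varepsilon$-nets of size at most $(1+2/\varepsilon)^r$. The standard normal density and upper tail are denoted by $\varphi$ and $\bar\Phi$.

In this section $Y$ is obtained from $X$ by deleting one or two prescribed inequalities, and $A$ is the matrix of the remaining rows. The first lemma is a uniform, quantitative form of the estimates of the optimal value and the outer radius in [2].

**Lemma 4.1.** *There is an absolute constant $c_0>0$ such that the following holds when $n$ and $L$ exceed absolute constants. Let $3\sqrt{(\ln L)/L}\le\eta\le1$, and let $V$ be a fixed subspace of dimension $r$. With probability at least $1-5(96/\eta^2)^re^{-c_0\eta^2n}$,*
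$$Y\subseteq(1+\eta)\mathbb B,\qquad \|x-u\|\le\eta\quad\text{for all }u\in V\cap\mathbb S,\ x\in F_Y(u).$$

*Proof.* Put $R:=1+\eta^2/4$. For large $L$ we have $(t/R)^2/2\le L-4\ln L+1$, and so $\bar\Phi(t/R)\ge L^3n/m$. Suppose that the convex hull of the rows of $A$ does not contain $(t/R)\mathbb B$. Then one of its facets has signed distance less than $t/R$ from the origin. Choosing the $n$ vertices and the side of this facet, we bound the probability of this event by
$$2\binom mn\big(1-\bar\Phi(t/R)\big)^{m-2-n}\le e^{-n}.$$
Outside this event, $Y\subseteq R\mathbb B$.

Fix $u\in\mathbb S$. Put $\tau:=2/\eta\le t$ and $\rho:=\tau/\sqrt{1+\tau^2}\ge1-\eta^2/8$. Let $A'$ be the restriction of $A$ to $u^\perp$, which is independent of $Au$. If $\sup_Y\langle u,\cdot\rangle<\rho$, duality gives $\lambda\ge0$ with $A^T\lambda=u$ and $t\langle\mathbf 1,\lambda\rangle<\rho$. Consequently
$$\min_{\lambda\ge0,\,\|\lambda\|=1}\ \max_{\|y\|=1}\big[\langle y,A'^T\lambda\rangle-\tau\langle\lambda,Au-(t/\rho)\mathbf 1\rangle\big]<0.$$
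Apply (G2) conditionally on $Au$. This event has probability at most
$$2\,\mathbb P\big(\|g\|\le\sqrt{1+\tau^2}\,\|(\zeta-t\mathbf 1)_+\|\big),\tag{4}$$
where $g\in\mathbb R^{n-1}$ and $\zeta:=(\tau Au-\xi)/\sqrt{1+\tau^2}$ are standard Gaussian vectors. We have
$$\mathbb E\|(\zeta-t\mathbf 1)_+\|^2\le2m\varphi(t)/t^3\le n/t^3.$$
So the right side of the inequality in (4) has mean at most $\sqrt{2n/t}\le\sqrt n/4$. Comparing both sides with $\sqrt n/2$ and using (G1), we bound (4) by $4e^{-c_0\eta^2n}$.

Apply this at all points of an $\eta^2/32$-net of $V\cap\mathbb S$. When $Y\subseteq R\mathbb B$, the support function of $Y$ is $2$-Lipschitz, so it is at least $1-3\eta^2/16$ on $V\cap\mathbb S$. For $x\in F_Y(u)$ this gives $\|x-u\|^2\le R^2-1+3\eta^2/8\le\eta^2$. □

For the rest of the section we assume (2), take $n$ large, and put $\eta:=3\sqrt{(\ln L)/L}$. The next lemma shows that nearly optimal points are close to the optimum, down to distance $n^{-1/2}$.

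**Lemma 4.2.** *There is an absolute constant $M_1$ with the following property. For $\frac12n^{-1/2}\le d\le\eta$ define $\Delta(d)$ by*
$$\ln\frac1{\Delta(d)}=M_1\ln\frac Ld+\frac{(\ln m)^{M_1}}{nd^2}.$$
*For each such $d$ and each $u\in\mathbb S$, with probability at least $1-e^{-n^{1/3}}$, the face $F_Y(u)$ is a single point $x$, and every $x'\in Y$ with $\langle u,x-x'\rangle\le\Delta(d)$ satisfies $\|x'-x\|<d$.*

*Proof.* By rotation invariance we may take $u=g/\|g\|$, with $g$ independent of $A$. By Lemma 4.1, outside an event of probability $e^{-n^{1-o(1)}}$, the set $Y$ is bounded, the maximizer $x$ is unique, and $\|x-u\|\le\eta$. Put
$$\ell:=\ln(L/d),\qquad q:=\lceil ndL^{-M_2}\rceil,\qquad k:=\lceil q/\ell^2\rceil,\qquad\Lambda:=2\sqrt{nL},$$
where the absolute constant $M_2$ is chosen in Step 4. Then
$$n^{1/2-o(1)}\le k\le q=o(n),\qquad \ln(n/k)=O(\ell),\qquad \ln L\le\ell\le\ln m.$$

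*Step 1. Square submatrices.* With probability at least $1-4e^{-n}$, every $n\times n$ submatrix $A_B$ of $A$, with row set $B$, has the following properties:

(a) $\|A_B\|\le\Lambda$;

(b) its $k$-th smallest singular value is at least $s:=ke^{-2nL/k^2}/(M_0\sqrt n)$;

(c) the affine hull of its rows is at distance at most $\sqrt{t^2+4}$ from the origin.

Each follows by a union bound over $B$. For (a) use (G1), and for (b) use (G3). For (c), the mean of the rows is independent of their differences, so the distance is the absolute value of a centred normal variable of variance $1/n$.

*Step 2. Few multipliers are small.* Let $B$ be the active set of $x$, and write $u=\sum_{i\in B}\lambda_ia^i$ with $\lambda_i\ge0$. Put
$$N_0:=\lceil e^5n/k\rceil,\qquad \sigma:=\frac{\sqrt k}{2n\Lambda N_0}.$$
We show that, outside a further event of probability $e^{-k}+e^{-n/2}$, fewer than $k$ of the $\lambda_i$ are below $\sigma$. The argument uses translations within normal cones; compare [8].

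Fix $A$ such that (a) holds and $Y$ is bounded. Take the normal cone of a vertex and a set $T$ of $k$ of its active indices. Let $D_T$ consist of the vectors in this cone that have norm at most $2\sqrt n$ and whose coefficients on $T$ are all below $2\sqrt n\sigma$. Translate $D_T$ by the vectors
$$2\sqrt n\,\sigma\sum_{i\in T}j_ia^i,\qquad j_i\in\{0,\dots,N_0-1\}.$$
The $N_0^k$ translates are disjoint and stay in the cone. By (a), each translation has length at most $k/\sqrt n$, so on $D_T$ it multiplies the Gaussian density by at least $e^{-3k}$. Hence the union of the sets $D_T$ occupies at most a fraction $\binom nk(e^3/N_0)^k\le e^{-k}$ of the Gaussian measure of the cone. Summing over the cones and using $\mathbb P(\|g\|>2\sqrt n)\le e^{-n/2}$ proves the assertion.

*Step 3. A small net of nearly optimal directions.* Put $\omega:=d\sqrt q/\Lambda\le\eta d$. We have
$$\sigma s\sqrt k=\frac{(k/n)^2e^{-2nL/k^2}}{4M_0N_0\sqrt L}\le1,\qquad \frac{2nL}{k^2}\le\frac{2(\ln m)^{2M_2+5}}{nd^2}.$$
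If $M_1$ is large enough, it follows that $\Delta:=\Delta(d)\le\omega\sigma s\sqrt k/8$. Consider
$$\mathcal D:=\{y:\ \|y\|=d,\ A_By\le0,\ \langle u,y\rangle\ge-\Delta\}.$$
For $y\in\mathcal D$ we have $\sum_{i\in B}\lambda_i|\langle a^i,y\rangle|\le\Delta$. Delete from $A_By$ the coordinates with $\lambda_i<\sigma$, and then the $k$ remaining coordinates of largest absolute value. What is left has $\ell_1$-norm at most $\Delta/\sigma$ and $\ell_\infty$-norm at most $\Delta/(\sigma k)$. Thus $A_By$ is within distance $\Delta/(\sigma\sqrt k)$ of a vector with at most $2k$ nonzero coordinates.

Let $A_B^\dagger$ invert $A_B$ on its $n-k$ largest singular directions and vanish on the others. By (b), $\|A_B^\dagger\|\le1/s$. Moreover $y-A_B^\dagger A_By$ lies in a fixed subspace of dimension $k$. So each $y\in\mathcal D$ is within $\omega/8$ of one of $\binom n{2k}$ subspaces of dimension at most $3k$. Cover the ball of radius $d$ in each subspace by balls of radius $\omega/8$. We obtain an $\omega/2$-net of $\mathcal D$, contained in $\mathcal D$, of size at most
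$$\binom n{2k}(1+16d/\omega)^{3k}=e^{O(k\ell)}=e^{o(q)}.$$

*Step 4. The other rows block these directions.* Condition on $g$, on the optimal active set $B$, and on $A_B$. These data determine $x$ and the net. They also determine whether $\|x-u\|\le\eta$, the assertion of Step 2, and (b), (c) for this $B$ hold, and we suppose that they do. The other rows are now independent Gaussian vectors $a$ conditioned on $\langle a,x\rangle\le t$.

Put $z:=x/\|x\|$ and $h:=t/\|x\|$. By (c), $h^2\le t^2+4$. Fix $y\in\mathcal D$. Since $|\langle u,y\rangle|\le\Delta\le\eta d$, we have $|\langle z,y\rangle|\le3\eta d$. Hence the component $y^\perp$ of $y$ orthogonal to $z$ has norm at least $d/2$. The two events
$$h-d/2\le\langle a,z\rangle\le h,\qquad\langle a,y^\perp\rangle\ge(2+3h\eta)d$$
are independent, and together they imply
$$\langle a,x+y\rangle\ge t+d.\tag{5}$$
The first has probability at least $d\varphi(h)/2\ge dn/(40m)$. The second has probability at least $\bar\Phi(4+6h\eta)\ge L^{-O(1)}$, because $h\eta=O(\sqrt{\ln L})$. These constants do not depend on $M_1$ or $M_2$.

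Choose $M_2$ so that the expected number of rows satisfying (5) is at least $8q$. By Chernoff's bound, fewer than $q$ rows satisfy (5) with probability at most $e^{-q}$. So, outside an event of probability $e^{-q/2}$, every point $y$ of the net has $q$ such rows.

Suppose now that some $x'$ violates the conclusion of the lemma. Then $y':=d(x'-x)/\|x'-x\|$ belongs to $\mathcal D$, and $x+y'\in Y$. Let $y$ be a nearest point of the net. By (5), there are $q$ rows with $\langle a,y-y'\rangle\ge d$. Then (a) gives
$$d\sqrt q\le\Lambda\omega/2=d\sqrt q/2,$$
a contradiction. The exceptional probabilities add up to less than $e^{-n^{1/3}}$. □

**Proposition 4.3.** *Assume* (2) *and $\operatorname{rank}C=O(L)$. There is a constant $M_3$ such that, with $t_\pm:=t\pm M_3\ln L$, each index $i$ has the following property with probability at least $1-e^{-L\ln L/20}$. For all $u\in U$,*
$$\langle a^i,u\rangle>t_+\ \Rightarrow\ F(u)\subseteq H_i,\qquad \langle a^i,u\rangle<t_-\ \Rightarrow\ F(u)\cap H_i=\emptyset.\tag{6}$$

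*Proof.* Let $Y$ be obtained by deleting inequality $i$. Put $V:=\operatorname{span}K$, $r:=\dim V$, and
$$Z:=\{x-u:\ u\in V\cap\mathbb S,\ x\in F_Y(u)\}.$$
The set $Z$ is independent of $a^i$. We bound $\langle a^i,z\rangle$ on $Z$ by chaining.

Put $d_j:=2^{-j}\eta$ for $0\le j\le j_*$, where $j_*$ is the first index with $d_{j_*}\le n^{-1/2}$. Take a $\Delta(d_j)/4$-net of $V\cap\mathbb S$ with at most $(12/\Delta(d_j))^r=\exp(n^{o(1)})$ points. With probability at least $1-e^{-n^{1/4}}$, the conclusion of Lemma 4.1 holds, and that of Lemma 4.2 holds with $d=d_j$ at all points of the $j$-th net, for every $j$. Fix such a $Y$. Then $Z\subseteq\eta\mathbb B$.

For $z=x-u\in Z$, let $u_j$ be a nearest point to $u$ in the $j$-th net. Let $x_j$ be its maximizer and $z_j:=x_j-u_j$. Since $Y\subseteq2\mathbb B$,
$$\langle u_j,x_j-x\rangle\le\langle u_j-u,x_j-x\rangle\le\Delta(d_j).$$
Hence $\|x-x_j\|\le d_j$ and $\|z-z_j\|\le2d_j$. Write
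$$z=z_0+\sum_{j=1}^{j_*}(z_j-z_{j-1})+(z-z_{j_*}).$$
The term of level $j$ has norm at most $6d_j$ and takes at most $(12/\Delta(d_j))^{2r}$ values. The usual bound for the maximum of finitely many Gaussian variables gives
$$\mathbb E\sup_{z\in Z}|\langle a^i,z\rangle|\le O(\sqrt r)\sum_{j=0}^{j_*}d_j\sqrt{\ln\frac{12}{\Delta(d_j)}}+2d_{j_*}\sqrt n.$$
By the definition of $\Delta$, the right side is at most
$$O(\sqrt r)\big(\eta\sqrt{\ln L}+n^{-1/2+o(1)}\big)+2=O(\ln L).$$
The supremum is an $\eta$-Lipschitz function of $a^i$. By (G1), it exceeds its mean by $\ln L$ with probability at most $e^{-L\ln L/18}$. Thus it is at most $M_3\ln L$ with the required probability.

On this event, if $\langle a^i,u\rangle<t_-$, all points of $F_Y(u)$ satisfy inequality $i$ strictly. Then $F(u)=F_Y(u)$ misses $H_i$. If $\langle a^i,u\rangle>t_+$, all points of $F_Y(u)$ violate inequality $i$. A point of $F(u)\setminus H_i$ would be a local, hence global, maximizer over $Y$, so there is no such point. □

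## 5. Proofs of the theorems

For Theorem 3.1 we use Lemma 4.1 and a fact about four-dimensional convex sets.

**Lemma 5.1.** *For every $\alpha>0$ there is $\eta\in(0,1)$ with the following property. Let $D\subset\mathbb R^4$ be compact and convex, with $(1-\eta)\mathbb B\subseteq D\subseteq(1+\eta)\mathbb B$. Let $s,s'\in[0,\eta]$, and let $v,v',u$ be unit vectors with*
$$|\langle v,v'\rangle|\le\eta,\qquad\langle v,u\rangle\ge\alpha,\qquad\langle v',u\rangle\le\eta.$$
*If $x$ maximizes $\langle u,\cdot\rangle$ over $\{x\in D:\langle v,x\rangle\le s,\ \langle v',x\rangle\le s'\}$, then $\langle v,x\rangle=s$. If also $\langle v',u\rangle\le-\alpha$, then $\langle v',x\rangle<0$.*

*Proof.* Otherwise take counterexamples with $\eta\to0$, and pass to limits, denoted by the same letters. The limits $v,v'$ are orthogonal. Interior points of each limit region below are eventually feasible, so limits of maximizers are maximizers.

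If the first assertion fails along the sequence, the first constraint is inactive and can be dropped. The limit $x$ then maximizes $\langle u,\cdot\rangle$ over $\{x\in\mathbb B:\langle v',x\rangle\le0\}$. Thus $x=u$, contradicting $\langle v,x\rangle\le0$.

If the second assertion fails, the limit $x$ maximizes $\langle u,\cdot\rangle$ over $\{x\in\mathbb B:\langle v,x\rangle\le0,\ \langle v',x\rangle\le0\}$. The unique maximizer is the normalization of $u-\langle u,v\rangle v$. It satisfies $\langle v',x\rangle\le-\alpha$, again a contradiction. □

*Proof of Theorem 3.1.* Take $\eta$ from Lemma 5.1 with $\alpha:=\theta/4$. Choose $M$ so that Lemma 4.1 applies to this $\eta$. Fix a measurable map $\nu:\mathbb R^n\to U$ such that $\langle a,\nu(a)\rangle\ge f(a)-1$ whenever $f(a)>0$. For $i\ne j$ put
$$u^0:=\nu(a^i),\qquad u^1:=\nu(a^i-a^j),\qquad v:=a^i/\|a^i\|,\qquad v':=a^j/\|a^j\|.$$
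The function $f$ is $1$-Lipschitz, so $\mathbb Ef(g)\ge\sqrt{\theta^2n-1}$. Also, $a^j$ is independent of $u^0$, and $a^i+a^j$ is independent of $u^1$. By (G1), with probability at least $1-e^{-c'n}$, where $c'>0$ depends only on $\theta$, we have
$$\tfrac12\sqrt n\le\|a^i\|,\|a^j\|\le2\sqrt n,\qquad|\langle v,v'\rangle|\le\eta,\qquad\langle v',u^0\rangle\le\alpha\eta,$$
$$\langle a^i,u^0\rangle\ge\tfrac12\theta\sqrt n,\qquad\langle a^i-a^j,u^1\rangle\ge1.3\,\theta\sqrt n,\qquad|\langle a^i+a^j,u^1\rangle|\le0.3\,\theta\sqrt n.$$
Thus $\langle v,u^0\rangle\ge\alpha$, $\langle v,u^1\rangle\ge\alpha$ and $\langle v',u^1\rangle\le-\alpha$. The points of the segment $[u^0,u^1]$ have norms in $[\alpha,1]$. Their normalizations form an arc $S_{ij}\subseteq U$ on which $\langle v,u\rangle\ge\alpha$ and $\langle v',u\rangle\le\eta$.

Let $Y$ be obtained by deleting inequalities $i$ and $j$. Choose, as a function of $a^i$ and $a^j$, a four-dimensional subspace $V$ containing $a^i,a^j,u^0,u^1$. It is independent of $Y$. By Lemma 4.1, except with exponentially small probability, $Y$ is bounded and its orthogonal projection $D$ onto $V$ lies between the balls of radii $1\pm\eta$.

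The projection of $X$ onto $V$ is the part of $D$ satisfying inequalities $i$ and $j$. Their normalized right-hand sides are at most $2\sqrt{2c}$, which is at most $\eta$ for small $c$. Lemma 5.1 gives
$$F(u)\subseteq H_i\quad(u\in S_{ij}),\qquad F(u^1)\cap H_j=\emptyset.$$
For small $c$, a union bound gives this for all pairs with probability at least $1-e^{-cn}$. The set $S_i:=\bigcup_{j\ne i}S_{ij}$ is connected, because all its arcs contain $\nu(a^i)$. Proposition 2.1 now applies with $|G|=m$ and all $d(i)=0$. □

*Proof of Theorem 3.2.* By Lemma 4.1, $X$ is a polytope w.h.p. Call $i$ *regular* if (6) holds. By Markov's inequality, w.h.p. at most $me^{-L\ln L/40}$ indices are irregular. Define
$$S(a):=\{u\in U:\langle a,u\rangle>t_+\}.$$
This set is nonempty exactly when $f(a)>t_+$. It is connected, being the radial projection of a convex cone that does not contain the origin. Say that $b$ *covers* $a$ if $S(a)\ne\emptyset$ and $\langle b,u\rangle\ge t_-$ for all $u\in S(a)$.

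Let $\Omega\subseteq\{a:f(a)>t_+\}$. Let $D_\Omega$ be the number of ordered pairs $i\ne j$ such that $a^i\in\Omega$ and $a^j$ covers $a^i$. Apply Proposition 2.1 to the regular indices with $a^i\in\Omega$, taking $S_i=S(a^i)$. By (6), every $j$ counted by $d(i)$ is irregular or is such that $a^j$ covers $a^i$. Also, every regular $i\in I_E$ has $f(a^i)\ge t_-$. Hence, w.h.p.,
$$\#\{i:a^i\in\Omega\}-\frac{D_\Omega}n-\mathcal E\ \le\ \mu(X)\ \le\ |I_E|\ \le\ \#\{i:f(a^i)\ge t_-\}+\mathcal E,\tag{7}$$
where $\mathcal E:=me^{-L\ln L/50}$.

Fix $\varepsilon>0$ and put $\pi_\varepsilon:=\mathbb P(f(g)\ge(1+\varepsilon)t)$. We claim that
$$\pi_\varepsilon e^L\to\infty\quad\Longrightarrow\quad\mu(X)\ge(1-o(1))\,m\pi_\varepsilon\quad\text{w.h.p.}\tag{8}$$
Fix $u_*\in U$. Let $P$ be the orthogonal projection onto $\operatorname{span}K$, and choose a constant $M_4$ with $\sqrt{\operatorname{rank}C}+t\le M_4t$. Take
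$$\Omega:=\{a:\ f(a)\ge(1+\varepsilon)t,\ \langle a,u_*\rangle\le t,\ \|Pa\|\le M_4t\}.$$
By (G1), its Gaussian measure lies between $\pi_\varepsilon-2e^{-L}$ and $\pi_\varepsilon$.

Let $a\in\Omega$. Since $U$ is connected, $\langle a,\cdot\rangle$ takes every value in $(t_+,(1+\varepsilon)t)$ on $S(a)$. So there are $u,u'\in S(a)$ with $\|u-u'\|\ge\varepsilon/(2M_4)$. Their midpoint has squared norm at most $1-\varepsilon^2/(16M_4^2)$. A vector covering $a$ has scalar product at least $t_-$ with this midpoint. A Gaussian vector therefore covers $a$ with probability $o(e^{-L})=o(n/m)$, uniformly in $a\in\Omega$.

Thus $\mathbb ED_\Omega/n=o(m\pi_\varepsilon)$. The first term of (7) is binomial with mean $(1-o(1))m\pi_\varepsilon\to\infty$, and $\mathcal E=o(m\pi_\varepsilon)$. This proves (8).

Finally, by (G1), $f(g)-\sqrt{\delta(K)}$ is bounded in probability. In case (i), $\mathbb P(f(g)\ge t_-)\to0$, and we use (7). In case (ii), $\pi_\varepsilon\to1$ for small $\varepsilon$, and we use (8). □

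To obtain the exponent above the threshold we need a sharper estimate for covering.

**Lemma 5.2.** *Under the assumptions of Theorem 3.3, independent standard Gaussian vectors $a,b$ satisfy*
$$\mathbb P(b\text{ covers }a)\le e^{-(1-o(1))L}\,\mathbb P\big(f(g)\le(1+1/L)t_+\big)+e^{-L^2}.$$

*Proof.* We work in $\mathbb R^p$, so that $K=\mathbb R^p_+$. Put
$$a':=a/t_+,\qquad b':=b/t_-,\qquad q_0:=e^{-t_-^2/2}=e^{-(1-o(1))L}.$$
Suppose that $b$ covers $a$. Then $f(a')>1$ and, by continuity,
$$u\in K\cap\mathbb S,\quad\langle a',u\rangle>1\quad\Longrightarrow\quad\langle b',u\rangle\ge1.\tag{9}$$

*Case 1. Some $u\in K\cap\mathbb S$ satisfies $\langle a',u\rangle>\max\{1,\langle b',u\rangle\}$.* Consider the connected set
$$U':=\{u\in K\cap\mathbb S:\langle a'-b',u\rangle>0\}.$$
By (9), the conditions $\langle a',u\rangle>1$ and $\langle b',u\rangle\ge1$ are equivalent on $U'$. They define a nonempty subset that is both open and closed, so they hold throughout $U'$.

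In particular, every coordinate with $a'_k>b'_k$ has $b'_k\ge1$, and there is at least one such coordinate. The probability of this is at most
$$pq_0(\tfrac12+q_0)^{p-1}\le4pq_0\,2^{-p}=4pq_0\,\mathbb P(f(g)=0).$$

*Case 2. There is no such $u$.* Then $\langle a',u\rangle\le\max\{1,\langle b',u\rangle\}$ on $K\cap\mathbb B$. By the minimax theorem, the function
$$\Psi(s):=f(a'-sb')-(1-s)$$
is nonpositive somewhere on $[0,1]$. Since $\Psi(0)>0$, it has a smallest zero $s_*\in(0,1]$.

Let $N_1:=\lceil L^2\rceil$, and let $s_0$ be the largest multiple of $1/N_1$ strictly below $s_*$. Put $w:=a'-s_0b'$. Since $\Psi(s_0)>0$, the unit vector $u_w:=\Pi_Kw/f(w)$ is defined, and
$$0=\Psi(s_*)\ge\Psi(s_0)+(s_*-s_0)(1-\langle b',u_w\rangle).$$
Outside an event of probability $e^{-L^2}$ we have $\|b'\|\le L$. Therefore
$$0<f(w)\le1+1/L,\qquad\langle b',u_w\rangle>1.\tag{10}$$

We bound the probability of (10) for each of the $N_1$ fixed values of $s_0$. The vector $w$ is centred Gaussian, with independent coordinates of equal variance at least $t_+^{-2}$. So the first condition has probability at most $\mathbb P(f(g)\le(1+1/L)t_+)$. Given $w$, the vector $b'$ is Gaussian with covariance at most $t_-^{-2}I$, and its mean is a nonpositive multiple of $w$. Since $\langle w,u_w\rangle>0$, the second condition has conditional probability at most $q_0$.

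Adding the two cases proves the lemma, because $N_1+4p=e^{o(L)}$. □

*Proof of Theorem 3.3.* Here $f(g)^2=\sum_{k\le p}(g_k)_+^2$. Each summand has mean $1/2$ and moment generating function $\frac12(1+(1-2\lambda)^{-1/2})$ for $\lambda<1/2$. Apply Cramér's theorem [6], and substitute $s=(1-2\lambda)^{-1/2}$. If $t'/t\to\kappa>0$, we obtain
$$\mathbb P(f(g)\ge t')=e^{-(J_\kappa+o(1))L}\quad(\beta<4\kappa^2),\qquad \mathbb P(f(g)\le t')=e^{-(J_\kappa+o(1))L}\quad(\beta>4\kappa^2),$$
where
$$J_\kappa:=\max_{s>0}\Big(\kappa^2(1-s^{-2})-\beta\ln\frac{1+s}2\Big).$$
This function is continuous in $\kappa$, and $J_1=J(\beta)$.

(i) The upper bound follows from (7) and Markov's inequality. For small $\varepsilon>0$ we have $J_{1+\varepsilon}<1$, so (8) gives $\mu(X)\ge me^{-(J_{1+\varepsilon}+o(1))L}$ w.h.p. Now let $\varepsilon\to0$.

(ii), (iii) Take $\Omega:=\{a:f(a)>t_+\}$. The expected number of rows outside $\Omega$ is $me^{-(J(\beta)+o(1))L}$. By Lemma 5.2,
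$$\frac{\mathbb ED_\Omega}n\le\frac{m^2}n\,e^{-(1+J(\beta)-o(1))L}=me^{-(J(\beta)-o(1))L}.$$
Hence (7) and Markov's inequality give
$$m-\mu(X)\le me^{-(J(\beta)-o(1))L}\quad\text{w.h.p.}$$
If $J(\beta)>\gamma$, the right side tends to zero, which proves (iii). If $J(\beta)<\gamma$, the number of rows with $f(a^i)<t_-$ is binomial with mean $me^{-(J(\beta)+o(1))L}\to\infty$. The last inequality of (7) then gives the matching lower bound for $m-|I_E|$, which proves (ii). □

**Remark.**

(i) An exponential restriction on $m$ is necessary in Theorem 3.1. If $m\ge e^{3n}$, then w.h.p. $X\subseteq2\mathbb B$, by Lemma 4.1, and all but $o(m)$ rows have norm below $t/2$. These rows are never active, so $|I_E|=o(m)$.

(ii) The lower bounds allow arbitrary real coefficients in $Q$, so they apply to every method of constructing an efficiency equivalent polyhedron in $\mathbb R^n$. They use the algebraic independence of the data. They do not cover rounded data or approximate preservation of the efficient set.

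## 6. An example

Take $m=n^2$ and $Cx=(x_1,\dots,x_p)$ with $p=\lceil\beta\ln n\rceil$. Then $L=\ln n$ and $\gamma=2$. Theorem 3.3 gives the following values, w.h.p., for both $N=|I_E|$ and $N=\mu(X)$.

| $\beta$ | $J(\beta)$ | $N$ |
|---|---|---|
| $3/4$ | $\frac34(1-\ln\frac32)\approx0.446$ | $n^{1.554\ldots+o(1)}$ |
| $45/4$ | $\frac{45}4\ln\frac65-\frac54\approx0.801$ | $n^2-n^{1.198\ldots+o(1)}$ |
| $17$ | greater than $2$ | $n^2$ |

In the first two rows the maximum in (3) is attained at $s=2$ and $s=2/3$. In the last row, $s=0.57$ already gives a value above $2.03$.

Thus, for large $n$, about $17\ln n$ criteria w.h.p. force every efficiency equivalent polyhedron to have at least $n^2$ inequalities. With all $n$ coordinates as criteria, Theorem 3.1 shows further that w.h.p. every such polyhedron other than $X$ needs more than $n^2$.
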